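# Near-Optimal Regret Bounds for Undiscounted Continuous Reinforcement Learning with Sparse State Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study undiscounted reinforcement learning in state space $[0,1]^d$ with finitely many actions when rewards are rare. The mean reward is an unknown measurable function of the state alone, with integral at most $m$. The dynamics satisfy a finite-diameter condition. The transition densities are bounded, $\alpha$-Hölder in the current state (in total variation, $\alpha\le1$), and $\beta$-smooth in the next state. When $m$ and the parameters of these assumptions are known, we show that the minimax expected regret after $T$ steps is, up to constants and one logarithmic factor,
$$\min\Big\{mT,\ \sqrt{mT}+\min\big\{m^{\frac1{\omega_0}}T^{1-\frac1{\omega_0}},\ mT^{1-\frac1\omega}\big\}\Big\},$$
where $\omega_0=2+\frac d\alpha$ and $\omega=1+(1+\frac d\alpha)(1+\frac d\beta)$. Our algorithm runs in polynomial time. For $1\le mT\le T^{2/\omega}$ the rate is $\sqrt{mT}$, as for a two-armed bandit, although the reward function has no regularity. Without smoothness in the next state, the minimax regret has the trivial order $mT$ whenever $m\le T^{-\alpha/(d+\alpha)}$.

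## 1. Introduction

In many reinforcement learning (RL) problems with continuous state space, the learner sees a transition at every step but a reward only rarely. If rewards arrive at rate $m$, the total reward after $T$ steps is of order $mT$, and a regret bound is informative only if it is smaller than this. Most regions of the state space may not have produced a single reward, so the reward function cannot be estimated. We ask whether one can nevertheless learn to act almost optimally.

Regret bounds for undiscounted RL under Hölder conditions go back to Ortner and Ryabko (2012). Qian et al. (2018) gave a tractable algorithm, and Kar and Singh (2025) introduced adaptive discretization. In the episodic setting, optimal exponents are known for Lipschitz problems (e.g., Song and Sun, 2019) and for Sobolev models (Hu and Simchi-Levi, 2026). All these bounds are at least of order $\sqrt T$ and hence say nothing when $m\le T^{-1/2}$. Bounds that improve with small returns or small variance exist for linear and finite Markov decision processes (Wagenmaker et al., 2022; Zamir et al., 2026). They grow with the number of features or states, so after discretization the number of rewards they need is exponential in the dimension.

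Our starting point is the work of Lakshmanan, Ortner and Ryabko (2015), who added the assumption that transition densities are smooth in the *next* state and estimated them with kernels. We show that for sparse rewards this assumption decides whether learning is possible. We consider finitely many actions, bounded Hölder transition densities, a finite-diameter condition, and rewards that depend only on the state. For known parameters, we determine the minimax expected regret up to a logarithmic factor for all $T$ and $m$, with and without next-state smoothness.

With $\beta$-smooth densities there are three nontrivial regimes:

- For frequent rewards, $\beta$ plays no role.
- For sparser rewards, the rate is $mT^{1-1/\omega}$. When $d=\alpha=1$, its exponent $\frac{2\beta+2}{3\beta+2}$ is exactly that of Lakshmanan et al. (2015).
- For $1\le mT\le T^{2/\omega}$, the rate is $\sqrt{mT}$.

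Thus the dimension enters the exponent of the number of transitions needed, but not that of the number of rewards. If the smoothness assumption is dropped, no algorithm improves on the order $mT$ for $m\le T^{-\alpha/(d+\alpha)}$.

The main tool is an estimator that shares each observed reward among all state-action pairs that could have led to it, with weights given by a kernel density estimate. Sharing of this kind underlies hindsight credit assignment (Harutyunyan et al., 2019) and bandits with mediator feedback (Eldowa et al., 2024), where finitely many policies have known outcome distributions. Related in spirit are the dimension-free planning bounds of Rust (1997) for known densities, and the treatment of known point goals by Blier and Ollivier (2021). Here neither the densities nor the rewarding states are known, and all data come from one controlled trajectory.

## 2. Setting

Consider a Markov decision process (MDP) with state space $[0,1]^d$, equipped with the maximum norm, and $A\ge2$ actions. After action $a_t$ in state $s_t$, the next state $s_{t+1}$ is drawn from a density $p(\cdot|s_t,a_t)$. The learner then receives a reward $r_t\in[0,1]$, drawn from a distribution that depends only on $s_{t+1}$ and has mean $r(s_{t+1})$. Fix $L,D\ge2$, $\alpha\in(0,1]$, $\beta\ge0$, and $m\in(0,1]$.

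**Assumption 1.** *The function $r$ is measurable and $\int r(y)\,dy\le m$.*

For example, $r$ may be the indicator of any unknown set of volume $m$.

**Assumption 2.** *We have $p\le L$, and for all $s,s',a$,*
$$\|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le L|s-s'|^\alpha .$$

**Assumption 3.** *If $\beta>0$, let $\kappa=\lceil\beta\rceil-1$. Each $p(\cdot|s,a)$ has partial derivatives up to order $\kappa$ bounded by $L$, and those of order $\kappa$ are $(\beta-\kappa)$-Hölder with constant $L$. If $\beta=0$, nothing is assumed.*

Write $PV(s,a)=\int p(y|s,a)V(y)\,dy$.

**Assumption 4.** *For each measurable state-action function $f$ with values in $[0,1]$, there are a number $\rho(f)$ and a measurable function $\lambda$ with values in $[0,D]$ such that for all $s$,*
$$\rho(f)+\lambda(s)=\max_a\{f(s,a)+P\lambda(s,a)\}.\tag{1}$$

This is a continuous counterpart of the finite diameter of Jaksch et al. (2010). It is stronger than the bound on the bias span of the true reward used by Lakshmanan et al. (2015). Section 5.4 shows that it holds if $p\ge\frac12$, and also, for suitable $D$, if all balls of radius $L^{-1/\alpha}$ can be reached in bounded expected time.

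By rescaling, (1) has a solution for every bounded $f$, with $0\le\lambda\le D\operatorname{sp}(f)$, where $\operatorname{sp}(f)=\sup f-\inf f$. Summing (1) along a trajectory gives, for any initial state and any policy,
$$\mathbb E\sum_{t=1}^{\ell}f(s_t,a_t)\le\ell\rho(f)+D\operatorname{sp}(f).\tag{2}$$
The greedy policy for (1) collects at least $\ell\rho(f)-D\operatorname{sp}(f)$, so $\rho(f)$ is the limit of the optimal $\ell$-step averages. Hence $\rho$ is monotone and convex. Every state after the first has density at most $L$, and therefore
$$\rho(f+u)\le\rho(f)+L\|u\|_1,\qquad \|u\|_1:=\sum_a\int|u(s,a)|\,ds.\tag{3}$$

The expected reward of a step is $g:=Pr$, which takes values in $[0,Lm]$. The optimal average reward is $\rho^*=\rho(g)$, and the *regret* is
$$\Delta_T=T\rho^*-\sum_{t=1}^Tr_t.$$

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d,\alpha,\beta,A,L,D$, and never on $m$ or $T$. We put
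$$\omega_0=2+\frac d\alpha,\qquad \omega=1+\Big(1+\frac d\alpha\Big)\Big(1+\frac d\beta\Big),\qquad \gamma=\frac{d}{\beta\omega_0+d(\omega_0-1)},$$
with $1/\omega=0$ if $\beta=0$.

## 3. Algorithm

The algorithm works in phases of doubling length. In a phase of length $\ell$ it uses the parameters
$$\tau=\max\{m,\ell^{-\gamma}\},\quad \varepsilon=(\ell\tau^{\omega_0-1})^{-1/\omega_0},\quad \eta=\varepsilon+(m\ell)^{-1/2},\quad w=\frac{\eta}{\varepsilon^2\tau}.\tag{4}$$
Let $n$ be the least power of two with $n^{-\alpha}\le\varepsilon\tau$. The state space is divided into $M=n^d$ cubic *cells* of side $1/n$. Substitution shows that
$$\varepsilon=\min\{\ell^{-1/\omega},(\ell m^{\omega_0-1})^{-1/\omega_0}\}\le\tau^{\beta/d}\le1,\qquad \varepsilon=\tau^{\beta/d}\ \text{ if }\tau>m.\tag{5}$$
Further, $\ell\varepsilon^2\tau=(\varepsilon\tau)^{-d/\alpha}$, so that
$$1\le\ell\varepsilon^2\tau\le M\le2^d\ell\varepsilon^2\tau,\qquad w\ge1/\varepsilon,\qquad \eta\ell\le Mw\le2^d\eta\ell.\tag{6}$$
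Since $\varepsilon\tau=(\tau/\ell)^{1/\omega_0}$ decreases with $\ell$, each grid refines the preceding one.

Within a phase we number the steps $1,\dots,\ell$. We write $I_t$ for the cell of $s_t$ and $z_t=(I_t,a_t)$. Functions of cells are regarded as piecewise constant functions of states. Let $N(z)$ be the number of visits to the cell-action pair $z$ so far in the phase. The exploration bonus is
$$b(z)=\frac{w}{w+N(z)}.$$

**Algorithm 1 (reward sharing with kernel density estimates).**

*Input:* $d,A,m,L,D,\alpha,\beta$. Set $f_1=0$. For phases $j=1,2,\dots$:

1. Set $\ell=2^j$, compute the parameters (4) and the grid, and reset all counts.
2. Split the phase into episodes of $\lfloor w\rfloor$ steps, the last possibly shorter. At the start of each episode, compute a policy from $f_j$ and the transitions seen in this phase (Section 3.2). Follow it during the episode.
3. At the end of the phase, compute $f_{j+1}$ from its transitions and rewards (Section 3.1).

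Ties are broken by a fixed rule. Thus, given the earlier phases, $a_t$ is a function of $I_1,\dots,I_t$.

### 3.1. Kernel Density Estimation and Reward Sharing

Call a phase *sparse* if $\beta>0$ and $\tau>m$. In a sparse phase, partition the state space also into cubes of side $h=1/\lceil\tau^{-1/d}\rceil$. Let $K(x,y)$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $\kappa$ on each cube.

The function $K(x,\cdot)$ vanishes outside the cube containing $x$, and by scaling it is bounded by $Ch^{-d}$. It also reproduces the Taylor polynomial at $x$. Since $h^\beta\le\varepsilon$ by (5), we have for all $x,s,a$,
$$|K|\le\frac C\tau,\qquad\int|K(x,y)|\,dy\le C,\qquad\Big|\int K(x,y)p(y|s,a)\,dy-p(x|s,a)\Big|\le C\varepsilon.\tag{7}$$

For cells $J,J'$, put $\bar K(J,J')=M\int_{J'}K(y_J,y)\,dy$, where $y_J$ is the center of $J$. The *kernel density estimate* $\hat p_t(J)$ is the average of $\bar K(J,I_{i+1})$ over the steps $i<t$ with $z_i=z_t$, clipped to $[0,L]$. Empty averages are always taken to be zero. Define
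$$\hat R_J=\frac{\sum_{t=1}^\ell\hat p_t(J)\,r_t\,\mathbb I\{I_{t+1}=J\}}{1+\sum_{t=1}^\ell\hat p_t(J)^2},\qquad \hat g_t=\sum_J\hat R_J\,\hat p_t(J).\tag{8}$$
Thus $\hat R_J$ estimates the reward mass of $J$ by a one-parameter regression. It may be zero in most cells, and only the combinations $\hat g_t$ will be accurate.

In phases that are not sparse, set $\hat g_t=r_t$. In either case, $f_{j+1}(z)$ is the average of $\hat g_t/(Lm)$ over the steps with $z_t=z$, clipped to $[0,1]$. It estimates the normalized reward $G:=g/(Lm)$.

### 3.2. Computing the Policy

At the start of an episode, freeze $b$ and put $F=f_j+8b$ and $H=9D$. For a cell function $V$, let $\hat PV(z)$ be the average of $V(I_{t+1})$ over the earlier steps of the phase with $z_t=z$. Set
$$Q_V=F+2Hb+\hat PV,\qquad \mathcal TV(I)=\max_aQ_V(I,a).$$
For each $\tilde\rho\in\{0,\frac1\ell,\frac2\ell,\dots,9\}$, compute
$$V_0=H,\qquad V_{i+1}=\min\{H,(\mathcal TV_i-\tilde\rho)_+\}.$$
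Among all resulting pairs $(\tilde\rho,V_i)$ with $i<\ell$, choose a pair $(\tilde\rho,V)$ with the largest *score*
$$\tilde\rho-L\int(\tilde\rho+V-\mathcal TV)_+\,ds .$$
The policy is greedy with respect to $Q_V$.

Truncated value iteration is used by Fruit et al. (2018). The score asks for the Bellman inequality only on average over states. That averaged errors suffice when state distributions are dominated is also exploited by Xie et al. (2023) and Hu and Simchi-Levi (2026).

As $M\le2^d\ell$, the first $T$ steps of Algorithm 1 take polynomially many arithmetic operations in $T$ and $A$, for fixed $d$ and $\beta$.

## 4. Results

We first bound the error of the estimator (8).

**Theorem 1.** *Let Assumptions 1–3 hold with $\beta>0$, and let $m<\ell^{-\gamma}$. Consider $\ell$ steps from any initial state in which each $a_t$ is a function of $I_1,\dots,I_t$. Then*
$$\mathbb E\sum_{t=1}^\ell\big(\hat g_t-g(s_t,a_t)\big)^2\le C\big(m+m^2\ell^{1-2/\omega}\big)\log(2\ell).$$

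The term $m$ is the cost of fitting a single parameter to Bernoulli observations with mean of order $m$. Averaging rewards separately in each cell would cost about $Mm$. The second term is due to the unknown transitions.

To state the regret bounds, let
$$\Psi(T,m)=\min\Big\{mT,\ \sqrt{mT}+\min\big\{m^{1/\omega_0}T^{1-1/\omega_0},\ mT^{1-1/\omega}\big\}\Big\}.$$

**Theorem 2.** *Under Assumptions 1–4, Algorithm 1 satisfies, for every initial state and every $T\ge1$,*
$$\mathbb E\Delta_T\le C\,\Psi(T,m)\log(2T).$$

**Theorem 3.** *For all $T\ge1$, $m\in(0,1]$, and every learning algorithm, there are an MDP satisfying Assumptions 1–4 and an initial state for which*
$$\mathbb E\Delta_T\ge c\,\Psi(T,m).$$

For $\beta>0$, this gives the following minimax rates, up to the logarithmic factor.

| Reward mass | Minimax expected regret |
|---|---|
| $T^{-\gamma}\le m\le1$ | $m^{1/\omega_0}T^{1-1/\omega_0}$ |
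| $T^{-1+2/\omega}\le m\le T^{-\gamma}$ | $mT^{1-1/\omega}$ |
| $T^{-1}\le m\le T^{-1+2/\omega}$ | $\sqrt{mT}$ |
| $m\le T^{-1}$ | $mT$ |

**Remark 1.** For $\beta=0$, the rate is $\min\{mT,m^{1/\omega_0}T^{1-1/\omega_0}\}$, which equals $mT$ for $m\le T^{-\alpha/(d+\alpha)}$. This limits every bound that uses only Assumptions 1, 2 and 4, including those obtained by discretizing and applying a variance-dependent result for finite MDPs. For example, let $d=\alpha=1$ and $m=T^{-3/5}$. The rate is $mT=T^{2/5}$ for $\beta=0$, and $T^{1/5}$ for $\beta=1$.

**Remark 2.** For $m=1$, the rate is $T^{(d+\alpha)/(d+2\alpha)}$. The hard instances then have Lipschitz rewards and densities that are infinitely smooth in the next state. Consequently, the exponent $\frac{1+d\alpha+\alpha}{1+d\alpha+2\alpha}$ stated in Theorem 4 of Lakshmanan et al. (2015) cannot hold under their next-state smoothness conditions when $\alpha<1-1/d$.

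Theorem 2 also applies when rewards are frequent but rarely observed.

**Corollary 1.** *Let Assumptions 2–4 hold, and let $r$ be any measurable function of the state with values in $[0,1]$. Suppose each reward is revealed independently with known probability $m$. Run Algorithm 1 with hidden rewards replaced by zero. Its regret with respect to all rewards, revealed or not, satisfies*
$$\mathbb E\Delta_T/T\le C\big((mT)^{-1/2}+T^{-1/\omega}\big)\log(2T).$$

Indeed, the algorithm faces the mean reward $mr$, for which the expected regret is exactly $m$ times the original one. So for $\beta>0$, in any dimension, an expected number of $\tilde O(\delta^{-2})$ revealed rewards suffices for average regret $\delta$, given $\tilde O(\delta^{-\omega})$ transitions.

## 5. Proofs

We abbreviate $\mathcal L=\log(2\ell)$.

### 5.1. Proof of Theorem 1

We begin with a standard self-normalized estimate.

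**Lemma 1.** *Let $(\mathcal F_t)$ be a filtration. Let $x_t\in[0,L]$ be $\mathcal F_t$-measurable, and let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[\xi_t|\mathcal F_t]=0$ and $\mathbb E[\xi_t^2|\mathcal F_t]\le\sigma^2$. Put $\Lambda_t=1+\sum_{i\le t}x_i^2$ and $S_t=\sum_{i\le t}x_i\xi_i$. Then $\sum_{t\le\ell}x_t^2/\Lambda_t\le C\mathcal L$, and*
$$\mathbb E\Big[\frac{S_\ell^2}{\Lambda_\ell}+\sum_{t=1}^\ell\frac{x_t^2S_{t-1}^2}{\Lambda_{t-1}\Lambda_t}\Big]\le C\sigma^2\mathcal L.$$

*Proof.* The first claim follows from $x_t^2/\Lambda_t\le\log(\Lambda_t/\Lambda_{t-1})$. For the second, take expectations and sum over $t$ in
$$\mathbb E\Big[\frac{S_t^2}{\Lambda_t}\Big|\mathcal F_t\Big]\le\frac{S_{t-1}^2}{\Lambda_{t-1}}-\frac{x_t^2S_{t-1}^2}{\Lambda_{t-1}\Lambda_t}+\frac{\sigma^2x_t^2}{\Lambda_t}.\qquad\square$$

Below, $\mathcal F_t$ is the history up to and including $s_t$ and $a_t$. For the rest of this subsection the hypotheses of Theorem 1 hold, so $\varepsilon=\ell^{-1/\omega}=\tau^{\beta/d}$. Let $\bar p_t(J)=M\int_Jp(y|s_t,a_t)\,dy$.

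**Lemma 2.** *If $s,s'$ lie in a common cell and $y,y'$ lie in a common cell, then*
$$|p(y|s,a)-p(y'|s',a)|\le C\varepsilon.\tag{9}$$
*Further, for every cell $J$,*
$$\mathbb E\sum_{t=1}^\ell\big(\hat p_t(J)-\bar p_t(J)\big)^2\le C\ell\varepsilon^2\mathcal L.\tag{10}$$

*Proof.* By (7) and Assumption 2,
$$|p(y|s,a)-p(y|s',a)|\le C\varepsilon+C\tau^{-1}n^{-\alpha}\le C\varepsilon.$$
Replacing $y$ by $y'$ changes the density by at most $Cn^{-\min\{1,\beta\}}$. As $1/n\le\varepsilon\tau$, both $n^{-1}\le\varepsilon$ and $n^{-\beta}\le\tau^\beta\le\varepsilon$ hold. This proves (9).

Given $\mathcal F_i$, the variable $\bar K(J,I_{i+1})$ has mean $\int K(y_J,y)\bar p_i(y)\,dy$. By (7) and (9), this is within $C\varepsilon$ of $\bar p_t(J)$ whenever $z_t=z_i$. Its conditional second moment is at most $L\int K(y_J,y)^2dy\le C/\tau$.

Fix $z$, and apply Lemma 1 with $x_i=\mathbb I\{z_i=z\}$ and $\xi_i$ the conditionally centered $\bar K(J,I_{i+1})$. If $z_t=z$ and there have been $N\ge1$ earlier visits, then
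$$|\hat p_t(J)-\bar p_t(J)|\le C\varepsilon+|S_{t-1}|/N,\qquad \Lambda_{t-1}\Lambda_t=(N+1)(N+2)\le6N^2.$$
The at most $MA$ first visits contribute at most $L^2$ each. Summing over $z$ bounds the left side of (10) by $C(\ell\varepsilon^2+M\mathcal L/\tau)$, and (6) completes the proof. $\square$

*Proof of Theorem 1.* We regard sequences indexed by $t$ as vectors in Euclidean space $\mathbb R^\ell$. In particular, $\hat p(J)=(\hat p_t(J))_t$, $\bar p(J)=(\bar p_t(J))_t$, and $\mathbf g=(g(s_t,a_t))_t$. Put
$$\Lambda_t(J)=1+\sum_{i\le t}\hat p_i(J)^2,\qquad q_t(J)=\frac{\hat p_t(J)}{\sqrt{\Lambda_t(J)}}.$$
Each $q_t(J)$ is $\mathcal F_t$-measurable. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\sum_tq_t(J)^2\le C\mathcal L,\qquad\sum_tq_t(J)\le C\sqrt{\ell\mathcal L}.\tag{11}$$
The estimator (8) can be written as
$$\hat g=\sum_tr_t\phi_t,\qquad \phi_t:=\frac{\hat p_t(I_{t+1})}{\Lambda_\ell(I_{t+1})}\,\hat p(I_{t+1}).$$
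The vectors $\phi_t$ depend only on the sequence of cells, and $\|\phi_t\|\le q_t(I_{t+1})$.

Let $R_J=\int_Jr$, so that $\sum_JR_J\le m$, and let $\bar r_t=MR_{I_{t+1}}\in[0,1]$. We treat $\sum_t\bar r_t\phi_t$ and $\sum_t(r_t-\bar r_t)\phi_t$ separately.

**Cell averages.** Define the matrix $\Pi_J=\hat p(J)\hat p(J)^\top/\Lambda_\ell(J)$, and let
$$\xi_t(J)=M\,\mathbb I\{I_{t+1}=J\}-\bar p_t(J).$$
These are martingale differences with conditional variance at most $LM$. We have
$$\sum_t\bar r_t\phi_t-\sum_JR_J\,\bar p(J)=\sum_JR_J\Big(\Pi_J\xi(J)-(\mathrm{Id}-\Pi_J)\bar p(J)\Big).$$
Lemma 1 with $x_t=\hat p_t(J)$ gives $\mathbb E\|\Pi_J\xi(J)\|^2\le CM\mathcal L$. The matrix $\mathrm{Id}-\Pi_J$ has norm at most 1, and it maps $\hat p(J)$ to $\hat p(J)/\Lambda_\ell(J)$, which has norm at most 1. Hence
$$\|(\mathrm{Id}-\Pi_J)\bar p(J)\|\le1+\|\bar p(J)-\hat p(J)\|.$$
By (9), each coordinate of $\mathbf g-\sum_JR_J\bar p(J)$ is at most $C\varepsilon m$ in absolute value. Minkowski's inequality, (10) and (6) now yield
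$$\mathbb E\Big\|\sum_t\bar r_t\phi_t-\mathbf g\Big\|^2\le Cm^2\ell\varepsilon^2\mathcal L.\tag{12}$$

**Splitting the transitions.** The remaining sum is not a martingale, because $\phi_t$ depends on the future. We use splitting in the manner of Nummelin (1978).

Let $k_1(y|s,a)$ be the infimum of $p(y'|s',a)$ over $y'$ in the cell of $y$ and $s'$ in the cell of $s$. Put $k_0=p-k_1$. By (9), $0\le k_0\le C\varepsilon$. Enlarge the probability space by marks $\chi_t\in\{0,1\}$ such that, given the past, $(s_{t+1},\chi_t)$ has density $k_{\chi_t}(s_{t+1}|s_t,a_t)$. Rewards are drawn as before, so the law of the trajectory is unchanged. Include $\chi_t$ in $\mathcal F_{t+1}$, and set $\chi_{\ell+1}=1$. Call step $t$ *clean* if $\chi_t=\chi_{t+1}=1$.

**Clean steps.** Condition on all cells and marks. This fixes the actions, the vectors $\phi_t$, and the set of clean steps. On the product of the given cells, the conditional density of $(s_2,\dots,s_{\ell+1})$ is proportional to
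$$\prod_{t=1}^\ell k_{\chi_t}(s_{t+1}|s_t,a_t).$$
If $t$ is clean, this expression does not depend on the position of $s_{t+1}$ in its cell. These states are therefore conditionally independent and uniform in their cells.

Rewards do not influence the actions. So the variables $r_t-\bar r_t$ for clean $t$ are conditionally independent, with mean zero and variance at most $\bar r_t$. Using $p\le L$ and (11),
$$\mathbb E\Big\|\sum_{t\text{ clean}}(r_t-\bar r_t)\phi_t\Big\|^2\le\mathbb E\sum_t\bar r_t\,q_t(I_{t+1})^2\le L\sum_JR_J\,\mathbb E\sum_tq_t(J)^2\le Cm\mathcal L.\tag{13}$$

**Other steps.** Their contribution has norm at most $\sum_tU_t$, where
$$U_t=(r_t+\bar r_t)\,q_t(I_{t+1})\,\mathbb I\{\chi_t=0\text{ or }\chi_{t+1}=0\}.$$
For the case $\chi_t=0$, use $k_0\le C\varepsilon$. For the case $\chi_{t+1}=0$, use $\Pr\{\chi_{t+1}=0|\mathcal F_{t+1}\}\le C\varepsilon$ and $p\le L$. This gives
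$$\mathbb E[U_t|\mathcal F_t]\le C\varepsilon\sum_JR_J\,q_t(J).$$
By (11), these conditional means sum to at most $C\varepsilon m\sqrt{\ell\mathcal L}$.

Since $U_t$ is $\mathcal F_{t+2}$-measurable, the variables $U_t-\mathbb E[U_t|\mathcal F_t]$ are uncorrelated when their indices differ by at least 2. Their sum thus has second moment at most $3\sum_t\mathbb EU_t^2$. Because $U_t^2\le2(r_t+\bar r_t)q_t(I_{t+1})^2$, this is at most $Cm\mathcal L$, as in (13). Therefore
$$\mathbb E\Big(\sum_tU_t\Big)^2\le C(m+m^2\ell\varepsilon^2)\mathcal L.\tag{14}$$
Combining (12), (13) and (14) proves the theorem. $\square$

### 5.2. Proof of Theorem 2

Theorem 1 controls the error only along the trajectory, and only if the actions ignore the current rewards. We show that each phase explores enough for this to suffice in the next one. The resulting induction over phases follows an idea of Simchi-Levi and Xu (2022) for contextual bandits.

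Sums with $N(z)$ in a denominator range over visited pairs. We write $b_j$ for the bonus at the end of phase $j$.

#### 5.2.1. A Lemma

**Lemma 3.** *If $E>0$ and $0\le x\le E$, then for every $z$,*
$$x\le2Eb(z)+\frac{N(z)x^2}{Ew}.$$

*Proof.* If $N(z)\le w$, then $b(z)\ge\frac12$. Otherwise $2b(z)\ge w/N(z)$, and the inequality of arithmetic and geometric means applies. $\square$

#### 5.2.2. Error of the Reward Estimates

**Lemma 4.** *For each phase $j$ there is a bounded random function $u_j\ge0$ with*
$$|f_{j+1}-G|\le2b_j+u_j,\qquad\mathbb E\|u_j\|_1\le C\eta\mathcal L.$$

*Proof.* If $\beta=0$ and $\tau>m$, then $\varepsilon=1$ and we may take $u_j=1$. Otherwise let $\bar G(I,a)$ be the value of $G$ at the center of $I$. Then $|G-\bar G|\le C\varepsilon$. This follows from (9) in a sparse phase, and from Assumption 2 and $n^{-\alpha}\le\varepsilon m$ if $\tau=m$.

Put $Y(z)=\sum_{t:z_t=z}(\hat g_t-g(s_t,a_t))$. We claim that
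$$\mathbb E\sum_z\frac{Y(z)^2}{N(z)}\le Cm^2\ell\eta^2\mathcal L.$$
In a sparse phase this follows from the Cauchy–Schwarz inequality and Theorem 1, applied conditionally on the earlier phases. If $\tau=m$, apply Lemma 1 for each $z$ with $x_t=\mathbb I\{z_t=z\}$, $\xi_t=r_t-g(s_t,a_t)$ and $\sigma^2=Lm$. This bounds the left side by $CMm\mathcal L$, which suffices by (6).

Clipping does not increase the error, so
$$\mathbb E\sum_zN(z)\big(f_{j+1}(z)-\bar G(z)\big)^2\le C\ell\eta^2\mathcal L.$$
By Lemma 3 with $E=1$, we may take $u_j=|G-\bar G|+N(f_{j+1}-\bar G)^2/w$. Each cell has volume $1/M$, and $Mw\ge\eta\ell$, which gives the bound on $\mathbb E\|u_j\|_1$. $\square$

#### 5.2.3. Dealing with the Transitions

Fix the start of an episode. For a cell function $V$ with values in $[0,H]$, define
$$u_V=\big(|\hat PV-PV|-2Hb\big)_+,\qquad\zeta=\sup_V\|u_V\|_1.$$

**Lemma 5.** $\mathbb E\zeta\le C\eta\mathcal L$.

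*Proof.* Let $S_V(z)$ be the sum of $V(s_{t+1})-PV(s_t,a_t)$ over the earlier visits to $z$. On unvisited pairs, $u_V=0$. On visited pairs, Assumption 2 and Lemma 3 give
$$|\hat PV-PV|\le HLn^{-\alpha}+\frac{|S_V|}{N}\le HLn^{-\alpha}+2Hb+\frac{S_V^2}{HwN}.$$
The sum $\sum_zS_V(z)^2/N(z)$ is convex in $V$, so it is maximized at a vertex of $[0,H]^M$. Hence
$$\zeta\le C\varepsilon+\frac{C}{Mw}\max_{V\in\{0,1\}^M}Z_V,\qquad Z_V:=\sum_z\frac{S_V(z)^2}{2(1+N(z))}.$$

We bound $Z_V$ by the method of mixtures (cf. Abbasi-Yadkori et al., 2011). For fixed $V\in\{0,1\}^M$ and $\theta\in\mathbb R^{MA}$, Hoeffding's lemma, applied step by step, gives
$$\mathbb E\exp\sum_z\big(\theta_zS_V(z)-\tfrac12\theta_z^2N(z)\big)\le1.$$
Integrating over a standard Gaussian $\theta$ yields $\mathbb E\big[e^{Z_V}\prod_z(1+N(z))^{-1/2}\big]\le1$. Thus $\mathbb Ee^{Z_V}\le(1+\ell)^{MA/2}$.

Summing over the $2^M$ vertices and applying Jensen's inequality, we get $\mathbb E\max_VZ_V\le CM\mathcal L$. Since $1/w\le\varepsilon\le\eta$, the lemma follows. $\square$

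**Lemma 6.** *The pair chosen in Section 3.2 has score at least $\rho(F)-2L\zeta-C/\ell$.*

*Proof.* We first find a grid value $\tilde\rho\ge\rho(F)-L\zeta-1/\ell$ whose iterates satisfy
$$\int(\tilde\rho-\mathcal TV_i)_+\le\zeta\quad\text{for all }i.\tag{15}$$
If $\rho(F)<L\zeta$, take $\tilde\rho=0$, for which (15) holds because $\mathcal TV_i\ge0$. Otherwise take the largest grid value not exceeding $\rho(F)-L\zeta$.

In the latter case, let $\lambda$ solve (1) for $F$. Since $0\le F\le9$, we may assume $0\le\lambda\le H$. We show by induction that $\int(\lambda-V_i)_+\le\zeta$. This is clear for $i=0$. If it holds for $i$, then $PV_i\ge P\lambda-L\zeta$. With $U(s)=\sum_au_{V_i}(s,a)$ we obtain
$$\mathcal TV_i-\tilde\rho\ \ge\ \max_a\{F+PV_i\}-U-\tilde\rho\ \ge\ \lambda+\rho(F)-L\zeta-\tilde\rho-U\ \ge\ \lambda-U.$$
As $\lambda\le H$, this implies $V_{i+1}\ge\lambda-U$, which completes the induction. As $\lambda\ge0$, it also implies (15).

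The operator $\mathcal T$ is monotone and $V_1\le V_0$, so the iterates decrease. Hence $\int(V_i-V_{i+1})\le H/\ell$ for some $i<\ell$. From $V_{i+1}\le(\mathcal TV_i-\tilde\rho)_+$ we get
$$(\tilde\rho+V_i-\mathcal TV_i)_+\le V_i-V_{i+1}+(\tilde\rho-\mathcal TV_i)_+.$$
The pair $(\tilde\rho,V_i)$ therefore has score at least $\tilde\rho-L\zeta-LH/\ell$. $\square$

#### 5.2.4. Summing over Episodes

For a possibly random function $f$, let $\langle f\rangle_j$ denote the expectation of $\frac1\ell\sum_tf(s_t,a_t)$, with the sum taken over phase $j$.

**Lemma 7.** $\mathbb E\rho(f_j+8b_j)\le\langle f_j\rangle_j+C\eta\mathcal L$.

*Proof.* Consider an episode of $k$ steps with chosen pair $(\tilde\rho,V)$, and let $v=(\tilde\rho+V-\mathcal TV)_+$. At each of its steps,
$$\tilde\rho+V(s_t)-v(s_t)\le Q_V(z_t)\le f_j(z_t)+(8+4H)b(z_t)+PV(s_t,a_t)+u_V(s_t,a_t).$$

Write $\mathbb E'$ for expectation given the history at the start of the episode. Under $\mathbb E'$, the terms $PV(s_t,a_t)-V(s_t)$ telescope to at most $H$. At the first step, $v$ and $u_V$ are bounded by constants. At later steps $s_t$ has density at most $L$, so their expectations are at most $L\int v$ and $L\zeta$. Lemma 6 gives
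$$\mathbb E'\sum_t\big(f_j(z_t)+(8+4H)b(z_t)\big)\ge k\big(\rho(F)-3L\zeta\big)-C.\tag{16}$$

It remains to bound the bonuses. If $z$ is visited $\nu\le w$ times in the episode, its total bonus is $wx$ with $x=\nu/(w+N(z))\le1$. Since $x\le2\log(1+x)$, these contributions telescope over episodes. The total bonus in the phase is thus at most
$$2wMA\log(1+\ell)\le C\eta\ell\mathcal L.$$

There are at most $2\ell/w+1\le3\eta\ell$ episodes, and in each of them $F\ge f_j+8b_j$. Sum (16), take expectations, and apply Lemma 5. $\square$

#### 5.2.5. Total Regret

Let $e_j$ be the value of $\eta\mathcal L$ for $\ell=2^j$. By (4) and (5), $e_{j-1}\le\sqrt2\,e_j$ and $e_j\ge c2^{-j}$. Put $b_0=1$ and $u_0=0$, so that Lemma 4 also holds for $j=0$. Define
$$X_j=\mathbb E\rho(G+4b_j)-\rho(G)\ge0.$$
This measures how much could be gained from the bonuses that remain after phase $j$.

For $|x|\le2$, Lemma 4 gives $G+x(f_j-G)\le G+2|x|b_{j-1}+2u_{j-1}$. By (3) and the convexity of $\rho$,
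$$\mathbb E\rho\big(G+x(f_j-G)\big)\le\rho(G)+\tfrac{|x|}2X_{j-1}+Ce_j.\tag{17}$$
Since $f_j$ is fixed before phase $j$, (2) then implies
$$\big\langle G+x(f_j-G)\big\rangle_j\le\rho(G)+\tfrac{|x|}2X_{j-1}+Ce_j.\tag{18}$$

Now write $G+4b_j=\frac12(f_j+8b_j)+\frac12(2G-f_j)$. Convexity, Lemma 7, and (17) with $x=-1$ yield
$$2X_j\le\langle f_j\rangle_j-\rho(G)+\tfrac12X_{j-1}+Ce_j.\tag{19}$$
Inserting (18) with $x=1$ gives $X_j\le\frac12X_{j-1}+Ce_j$, and hence
$$\frac{X_j}{e_j}\le\frac1{\sqrt2}\cdot\frac{X_{j-1}}{e_{j-1}}+C.$$
As $X_0=4$, it follows that $X_j\le Ce_j$ for all $j$.

Because $X_j\ge0$, (19) now shows that $\langle f_j\rangle_j\ge\rho(G)-Ce_j$. Together with (18) for $x=2$,
$$\langle G\rangle_j=2\langle f_j\rangle_j-\langle2f_j-G\rangle_j\ge\rho(G)-Ce_j.$$
The expected regret in phase $j$ is therefore at most $Cm2^je_j$. These bounds grow by a factor of at least $\sqrt2$ from phase to phase.

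Let step $T$ belong to phase $j$, so that $2^j\le2T$. By (2), the steps of that phase after $T$ have expected regret at least $-DLm$. Using (4) and (5),
$$\mathbb E\Delta_T\le Cm2^je_j+DLm\le C\Big(\sqrt{mT}+\min\big\{m^{1/\omega_0}T^{1-1/\omega_0},\,mT^{1-1/\omega}\big\}\Big)\log(2T).$$
Finally, $\Delta_T\le T\rho^*\le LmT$. $\square$

### 5.3. Proof of Theorem 3

Fix a nonzero, infinitely differentiable function $B$ supported in $(0,\frac12)^d$, with $|B|\le1$ and $\int B=0$. Put $\sigma_1=1$, and $\sigma_a=-1$ for all other actions. Let $c_0\in(0,\frac14]$ be a sufficiently small constant, and let $s_1=0$. All densities below lie in $[\frac12,\frac32]$, so Assumption 4 holds by Lemma 8.

#### 5.3.1. Unknown Rewards

Let $p(y|s,a)=1+c_0\sigma_aB(y)$. Consider Bernoulli rewards with mean
$$r_\pm(y)=\tfrac m2\big(1\pm\nu B(y)\big),\qquad\nu=\tfrac14\min\{1,(mT)^{-1/2}\}.$$
Both MDPs satisfy Assumptions 1–3. An action with the wrong sign loses $c_0m\nu\int B^2$ in expectation.

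As $r_\pm\in[\frac{3m}8,\frac{5m}8]$, the Kullback–Leibler divergence of one observation is at most
$$\frac{(r_+-r_-)^2}{r_-(1-r_-)}\le8m\nu^2.$$
The divergence between the laws of the two histories is thus at most $8mT\nu^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. So at each step the probability of a wrong sign, averaged over the two MDPs, is at least $\frac14$. In one of them,
$$\mathbb E\Delta_T\ge c\min\{mT,\sqrt{mT}\}.\tag{20}$$

#### 5.3.2. Unknown Transitions

We use a hypercube of perturbations, as is customary for nonparametric bandits (Rigollet and Zeevi, 2010), and localize it in the next state. Take $\tau,\varepsilon,n,M$ from Section 3 with $\ell=T$.

Divide $[\frac12,1]^d$ into $M$ cubes of side $1/(2n)$ with centers $x_i$. For $\theta\in\{-1,1\}^M$, put
$$\psi_i(s)=(1-4n|s-x_i|)_+,\qquad\psi_\theta=\sum_i\theta_i\psi_i,\qquad B_\tau(y)=B(\tau^{-1/d}y).$$
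Define transition densities and deterministic rewards by
$$p_\theta(y|s,a)=1+c_0\varepsilon\,\sigma_a\psi_\theta(s)B_\tau(y),\qquad r=\frac m\tau\,(B_\tau)_+.$$

Assumption 1 holds, and $r\le1$ because $m\le\tau$. For Assumption 2, note that $|\psi_\theta(s)-\psi_\theta(s')|\le4n^\alpha|s-s'|^\alpha$, $\int|B_\tau|\le\tau$, and $n^\alpha\varepsilon\tau\le2$. The Hölder constant is therefore at most $8c_0\le L$. For Assumption 3, the relevant derivatives and Hölder constants of the perturbation are at most $Cc_0\varepsilon\tau^{-\beta/d}$. By (5) this is at most $Cc_0$, which is at most $L$ for small $c_0$.

The expected reward of a step is
$$g_\theta(s,a)=\int r+\iota\,\sigma_a\psi_\theta(s),\qquad\iota=c_0m\varepsilon\int(B_+)^2.$$
On $[\frac12,1]^d$, every transition density equals 1. It is therefore optimal to choose the sign $\theta_i$ in cube $i$, and $\rho^*=\int r+\iota\sum_i\int\psi_i$. Here $\sum_i\int\psi_i=2^{-d}/(d+1)$.

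The first step has expected regret $\iota\sum_i\int\psi_i$. For $t\ge2$, let $\pi_t(s)$ be the probability, given the history up to $a_{t-1}$, that the learner would choose the wrong sign if $s_t=s$. The expected regret at step $t$ is
$$2\iota\sum_i\int\psi_i(s)\,\mathbb E_\theta[\pi_t(s)]\,ds.$$

Flipping $\theta_i$ affects only transitions out of cube $i$. Each of these has divergence at most $8c_0^2\varepsilon^2\tau$, by the $\chi^2$ bound. Their expected number is at most $T/M$. By (6), the divergence between the laws of the histories is at most $8c_0^2\le\frac12$.

As before, for $s$ in cube $i$, the average of $\mathbb E_\theta[\pi_t(s)]$ over $\theta$ is at least $\frac14$. Hence for some $\theta$,
$$\mathbb E\Delta_T\ge c\,mT\varepsilon=c\min\{m^{1/\omega_0}T^{1-1/\omega_0},\,mT^{1-1/\omega}\}.\tag{21}$$
The larger of the bounds (20) and (21) is at least $c\Psi(T,m)$. $\square$

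### 5.4. Sufficient Conditions for Assumption 4

**Lemma 8.** *(i) If $p\ge\frac12$, then Assumption 4 holds with $D=2$.*

*(ii) Suppose that Assumption 2 holds, and that from every state each ball of radius $L^{-1/\alpha}$ can be reached in at most $D_0$ expected steps. Then Assumption 4 holds with $D=2D_0+2$.*

*Proof.* (i) The map $V\mapsto\max_a\{f+PV-\frac12\int V\}$ is a $\frac12$-contraction on the measurable functions with values in $[0,2]$. Its fixed point $\lambda$ solves (1) with $\rho(f)=\frac12\int\lambda$.

(ii) Let $V$ be the optimal value function for reward $f$ and discount factor $\delta<1$. By the Bellman equation and Assumption 2,
$$V(s')\ge V(s)-1-\tfrac12\operatorname{sp}(V)\qquad\text{for }|s-s'|\le L^{-1/\alpha}.$$
Since $0\le V\le1/(1-\delta)$, a delay of $k$ steps loses at most $k$. Travelling to the ball around $s$ thus shows that $V(x)\ge V(s)-1-\frac12\operatorname{sp}(V)-D_0$ for all $x$. Hence $\operatorname{sp}(V)\le2D_0+2$.

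The function $\lambda_\delta=V-\inf V$ satisfies
$$(1-\delta)\inf V+\lambda_\delta=\max_a\{f+\delta P\lambda_\delta\}.$$
By Assumption 2, the functions $P\lambda_\delta$ are bounded and equicontinuous. Along some sequence $\delta\to1$, they converge uniformly and $(1-\delta)\inf V$ converges. Then $\lambda_\delta$ converges uniformly as well, and the limit solves (1). $\square$

## 6. Open Questions

Our proof uses Assumption 4 for the estimated rewards and bonuses, and not only for the true reward. We do not know whether an optimal bias span of order $m$ would suffice. A natural route would be a version of Theorem 1 in which actions may depend on the rewards being fitted, but the conditional independence behind (13) is then lost.

The algorithm needs $m$ and the parameters of Assumptions 2–4 as input, and the cost of adapting to them is open. So are bounds that hold with high probability, the need for the logarithmic factor, and the optimal dependence on $A$, $L$ and $D$.

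Finally, Corollary 1 treats rarely revealed rewards as a special case of sparse ones. There the reward mass cannot concentrate on a small set, so the construction of Section 5.3.2 does not apply as it stands, and fewer transitions may be enough.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

L. Blier and Y. Ollivier. Unbiased methods for multi-goal reinforcement learning. arXiv:2106.08863, 2021.

K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. In *ICML*, 2018.

A. Harutyunyan et al. Hindsight credit assignment. In *NeurIPS*, 2019.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

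T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

A. Kar and R. Singh. Provably adaptive average reward reinforcement learning for metric spaces. In *UAI*, 2025.

K. Lakshmanan, R. Ortner, and D. Ryabko. Improved regret bounds for undiscounted continuous reinforcement learning. In *ICML*, 2015.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. In *NIPS*, 2012.

J. Qian, R. Fruit, M. Pirotta, and A. Lazaric. Exploration bonus for regret minimization in undiscounted discrete and continuous Markov decision processes. arXiv:1812.04363, 2018.

P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. In *COLT*, 2010.

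J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 65(3):487–516, 1997.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3), 2022.

Z. Song and W. Sun. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.

A. Wagenmaker, Y. Chen, M. Simchowitz, S. S. Du, and K. Jamieson. First-order regret in reinforcement learning with linear function approximation: A robust estimation approach. In *ICML*, 2022.

T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. In *ICLR*, 2023.

G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
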